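# Sharp Sample Growth and Smoothness Thresholds for Quasi-Monte-Carlo-Based Descent Methods for Stochastic Programs with Recourse

Claude

*Autonomous unpublished manuscript*

A two-stage stochastic quadratic program with $n$ first-stage variables and a possibly nonconvex first-stage cost is considered. We ask how slowly the sample size of a descent method may grow when the $N$-point gradient error is at most $N^{-1+o(1)}$. For $2\le s<n-1$ we construct a $C^s$ instance on which steepest descent, with about $k^\gamma$ points at iteration $k$ and any $0<\gamma\le 1/2$, has a nonstationary accumulation point for an open set of starting points. One instance serves for the standard lattice, Halton, and Sobol' point sets, randomized or not. With cumulative Monte Carlo sampling, the same method on the same instance almost surely has only stationary accumulation points. Both exponents are sharp: the failure is impossible if $\gamma>1/2$, and it is impossible at any growth rate if $s>n-1$. The critical smoothness is thus one derivative below that of Sard's theorem. The case $s=n-1$ is left open.

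## 1. Introduction

Stochastic programs with recourse are usually solved by replacing an expectation with a finite sum. If the sum is refined as the optimization proceeds, its length determines the cost of an iteration, and one wants to know how slowly it may grow.

We study this question for the problem treated by Zhou, Su, and Jiang [1], which goes back to [2, 3]:

$$\min\ f(x)=P(x)+Q(x)\quad\text{subject to}\quad c(x)\le 0, \tag{1a}$$

where

$$Q(x)=\int_\Omega Q(x,\omega)\,d\omega,\qquad Q(x,\omega)=\max_{\xi\in\mathcal Z}\Big\{-\tfrac12\xi^TG\xi+\xi^T(h(\omega)-Tx)\Big\}. \tag{1b}$$

Here $P:R^n\to R$ and $c:R^n\to R^m$ are of class $C^2$, $G$ is symmetric positive definite, $\mathcal Z$ is a polyhedron, $\Omega$ is a half-open unit cube, and $h$ is bounded and measurable. Let $\mathcal F=\{x\mid c(x)\le0\}$. For noninteger $s$, the class $C^s$ consists of functions whose derivatives of order $\lfloor s\rfloor$ are Hölder continuous with exponent $s-\lfloor s\rfloor$.

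**Assumption 1.** The sets $\mathcal F$ and $\mathcal Z$ are nonempty and compact, and the active constraint gradients are linearly independent throughout $\mathcal F$.

The maximizer in (1b) is a projection onto $\mathcal Z$ in the norm of $G$. Hence $\nabla_xQ(x,\omega)$ is bounded and Lipschitz in $x$, uniformly in $\omega$. For each $N$ fix an $N$-point set $\Omega_N\subset\Omega$. Let $D$ be a closed cube containing $\mathcal F$ in its interior, and put

$$f_N(x)=P(x)+\frac1N\sum_{\omega\in\Omega_N}Q(x,\omega),\qquad g_N=\nabla f_N,\qquad \epsilon_N=\max_D\|g_N-\nabla f\|. \tag{2}$$

**Assumption 2.** $\epsilon_N=O(N^{-1+\zeta})$ for every $\zeta>0$.

This is the usual quasi-Monte-Carlo rate [4], on which [1] relies. It is a hypothesis of our convergence theorem, and we verify it for our example.

The sequential system of linear equations (SSLE) method of [1] controls its sample size $n_k$ by two safeguards,

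$$\sum_k n_k^{-\delta}<\infty,\qquad M\|d^k\|\ge n_k^{-\delta}. \tag{3}$$

Here $d^k$ is a search direction and $\delta\in(1/2,1)$ is the parameter called $\delta_2$ there. The first safeguard makes $n_k$ grow faster than $k$. Theorem 20 of [1] states that all accumulation points are Karush-Kuhn-Tucker (KKT) points. Other rules for the sample size are studied in [5, 6].

Three sufficient conditions for stationarity of accumulation points are well known for gradient methods with errors. The errors may be square summable (see the descent inequality in [7]), or small relative to the gradient [8]. They may also merely tend to zero, provided that $f\in C^n$, so that Sard's theorem applies [9, 10]. Below class $C^n$, a function can be nonconstant on an arc of critical points, as Whitney showed [11]. Perturbed gradient flows can then return to noncritical points [12]. Ríos-Zertuche [13] obtained similar behavior for the subgradient method on a Lipschitz function.

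In these examples the perturbations or the step sizes are chosen so as to follow the arc. A quasi-Monte-Carlo method has no such freedom. Its error is dictated by the rule, remains the same function while the sample size is unchanged, and changes fewer than $N$ times before the size reaches $N$. We determine when such errors can destroy convergence. The results are as follows.

(a) For $2\le s<n-1$, standard quasi-Monte-Carlo rules with $n_k\approx\sqrt k$ produce non-KKT accumulation points on a $C^s$ instance (Theorem 18). Consequently the convergence theorem of [1] cannot be extended to any $\delta>2$ when $n\ge4$.

(b) If $f,c\in C^s$ with $s>n-1$, a feasible descent method with nondecreasing sample sizes and the usual step size property needs only $n_k\to\infty$ (Theorem 11). This includes the range $n-1<s<n$, in which Sard's theorem fails.

(c) For steepest descent with $n_k\ge k^\gamma$ and the second safeguard in (3), and for $2\le s\ne n-1$, stationarity is guaranteed exactly when $\gamma>1/2$, $\delta<1$, or $s>n-1$ (Corollary 19).

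(d) Cumulative Monte Carlo sampling almost surely succeeds on the instance in (a), although its errors are much larger.

The main contributions are (a) and (b). The sufficiency of $\gamma>1/2$ and of $\delta<1$ is classical, and (d) uses the martingale argument of Mairal et al. [14].

Section 2 describes the methods. Section 3 proves the convergence results, Section 4 constructs the example, and Section 5 concludes. The letter $C$ denotes positive constants that do not depend on the running indices.

## 2. Algorithm

The lower bound is proved for the following method.

**Algorithm 3.**

(S.0) Choose $\gamma>0$, $\delta\in(0,\infty]$, $M>0$, $u\in(0,1/2)$, $\beta\in(0,1)$, a summable sequence $\alpha_k\ge0$, an integer $n_0\ge1$, and $x^1\in\mathcal F$. Set $k=1$.

(S.1) Set $N=\max\{n_{k-1},\lceil k^\gamma\rceil\}$.

(S.2) If $\delta<\infty$, increase $N$ by one for as long as $M\|g_N(x^k)\|<N^{-\delta}$. Set $n_k=N$.

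(S.3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$f_N(x^k-tg_N(x^k))\le f_N(x^k)-ut\|g_N(x^k)\|^2+\alpha_k .$$

(S.4) Set $x^{k+1}=x^k-t_kg_N(x^k)$, increase $k$ by one, and go to (S.1).

The convergence results hold for a wider class of methods. Given multiplier estimates $\lambda^k\in R^m$, define the sampled KKT residual

$$R_k=\Big\|\Big(g_{n_k}(x^k)+\nabla c(x^k)\lambda^k,\ \min\{-c(x^k),\lambda^k\}\Big)\Big\|.$$

**Definition 4.** Let $n_k$ be nondecreasing with $n_k\to\infty$. We call $\{x^k\}\subset\mathcal F$ a *descent sequence* if there are $\lambda^k\in R^m$, $t_k\in(0,1]$, $a,b>0$, and summable $\alpha_k\ge0$ such that

$$\|x^{k+1}-x^k\|\le bt_kR_k,\qquad f_{n_k}(x^{k+1})\le f_{n_k}(x^k)-at_kR_k^2+\alpha_k. \tag{4}$$

It is *regular* if $t_k$ is bounded away from zero on every subsequence on which $R_k$ is.

*Remarks*

(a) If the loop in (S.2) does not end at a feasible $x^k$, then $\nabla f(x^k)=0$. An infinite run of Algorithm 3 that stays in $\mathcal F$ is a regular descent sequence with $\lambda^k=0$, since the $g_N$ are uniformly Lipschitz on bounded sets.

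(b) The SSLE method takes the steps of Algorithm 3 when its matrices $H_k$ equal the identity, its working set is empty, and its trial points are strictly feasible.

(c) The SSLE method also satisfies (4) for nonempty working sets, provided that $H_k$ is bounded and uniformly positive definite and the coefficient matrices have bounded inverses. Indeed, in the notation of [1], $R_k^2=\|H_kd^{k_0}\|^2+\|v^k\|^2$. Formula (34) of [1] gives $g^Td^{k_2}\le-R_k^2/C$, the linear systems give $\|d^{k_2}\|\le CR_k$, and the step has length at most $2t_k\|d^{k_2}\|$. We do not reexamine the working set analysis of [1], and we keep regularity as a hypothesis.

Fix a descent sequence. For each sample size $N$ that occurs, *stage $N$* consists of the steps $[x^k,x^{k+1}]$ with $n_k=N$. They form a polygon. Let $m_N$ be their number and $L_N$ the diameter of the polygon. Let $w_N$ and $w_N+\Delta_N$ be the values of $f$ at its first and last vertex, and put

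$$A_N=\sum_{n_k=N}\alpha_k,\qquad \Sigma_N=\sum_{n_k=N}t_kR_k^2 .$$

The function $f-f_N$ is $\epsilon_N$-Lipschitz on $D$. Hence, for vertices $x^k,x^{k'}$ of stage $N$ with $k\le k'$, (4) gives

$$f(x^{k'})-f(x^k)+a\sum_{l=k}^{k'-1}t_lR_l^2\le\epsilon_NL_N+A_N. \tag{5}$$

**Lemma 5.** *Suppose that $\epsilon_N\to0$ and that $w_N$ converges. Then $f(x^k)$ converges and $t_kR_k^2\to0$. If the sequence is regular, all its accumulation points are KKT points.*

*Proof.* Both $\Delta_N$ and the right side of (5) tend to zero. Applying (5) to a whole stage gives $\Sigma_N\to0$. Applying it before and after a given vertex shows that the value of $f$ there is $w_N+o(1)$.

Regularity now gives $R_k\to0$. Along a subsequence $x^k\to x^*$, the multipliers of the constraints inactive at $x^*$ tend to zero, and the others converge by Assumption 1. The limit satisfies the KKT conditions. □

## 3. Convergence

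Assumptions 1 and 2 are in force unless stated otherwise. We begin with the classical mechanisms.

**Lemma 6.** *The sequence $w_N$ converges if $\sum_N\min\{\epsilon_N,m_N\epsilon_N^2\}<\infty$, or if $\epsilon_{n_k}=o(R_k)$.*

*Proof.* By (4) and the Cauchy-Schwarz inequality, $L_N\le b\sqrt{m_N\Sigma_N}$. Thus (5) yields

$$\Delta_N\le A_N+\min\Big\{\epsilon_N\operatorname{diam}D,\ \frac{b^2m_N\epsilon_N^2}{4a}\Big\}.$$

Under the second hypothesis, $f(x^{k+1})-f(x^k)\le t_kR_k(b\epsilon_{n_k}-aR_k)+\alpha_k\le\alpha_k$ for large $k$. In both cases the bounded sequence $w_N$ has summable positive increments. □

To dispense with these hypotheses we use Yomdin's quantitative Sard theorem.

**Proposition 7** (see [15, 16]). *Let $\pi$ be a polynomial of degree at most $p$ on $R^q$, let $B$ be a cube of side $r$, and let $\zeta>0$. Then $\pi(\{z\in B\mid\|\nabla\pi(z)\|\le\zeta\})$ can be covered by $C(p,q)$ intervals of length $\zeta r$.*

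In Lemmas 8–10, $s>\max\{1,n-1\}$ is not an integer, $f$ and $c$ are of class $C^s$ on $D$, and

$$\vartheta=1-\frac{n-1}{s}>0.$$

**Lemma 8.** *Let $\varphi$ be of class $C^s$ on a closed cube of dimension $q\le n-1$, and let $0<\epsilon\le1$. The $\epsilon$-neighborhood of $\varphi(\{\|\nabla\varphi\|\le\epsilon\})$ has measure at most $C\epsilon^\vartheta$. The constant depends only on $n$, $s$, the side of the cube, and a bound for the $C^s$ norm of $\varphi$.*

*Proof.* The case $q=0$ is trivial. Otherwise divide the cube into at most $Cr^{-q}$ cubes of side at most $r=\epsilon^{1/s}$. On each of them a Taylor polynomial $\pi$ satisfies $|\varphi-\pi|\le Cr^s$ and $\|\nabla\varphi-\nabla\pi\|\le Cr^{s-1}$. Since $\epsilon\le r^{s-1}$, Proposition 7 shows that each small cube contributes measure at most $Cr^s$. The total is at most $Cr^{s-q}\le C\epsilon^\vartheta$. □

**Lemma 9.** *Let $X(\epsilon)$ be the set of $x\in\mathcal F$ for which some nonempty index set $\mathcal A$ satisfies*

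$$|c_i(x)|\le\epsilon\ \ (i\in\mathcal A),\qquad \operatorname{dist}\big(\nabla f(x),\operatorname{span}\{\nabla c_i(x)\mid i\in\mathcal A\}\big)\le\epsilon .$$

*For small $\epsilon$, the $\epsilon$-neighborhood of $f(X(\epsilon))$ has measure at most $C\epsilon^\vartheta$.*

*Proof.* Fix $\mathcal A$. By Assumption 1, a neighborhood of the compact set $\{x\in\mathcal F\mid c_{\mathcal A}(x)=0\}$ is covered by finitely many charts with coordinates $(z,c_{\mathcal A}(x))$ ranging over cubes, where $z\in R^{n-|\mathcal A|}$. The charts are of class $C^s$ and $C^2$. For small $\epsilon$ they contain all points of $X(\epsilon)$ associated with $\mathcal A$.

Write $f=\hat f(z,z')$ in a chart. At such a point $\|z'\|\le C\epsilon$ and $\|\nabla_z\hat f(z,z')\|\le C\epsilon$. Since $\nabla\hat f$ is Lipschitz, $\varphi=\hat f(\cdot,0)$ satisfies $\|\nabla\varphi(z)\|\le C\epsilon$ and $|\varphi(z)-f(x)|\le C\epsilon$. Now apply Lemma 8. □

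The next lemma gains the derivative. A stage that raises $f$ appreciably must travel far through nearly critical points, so it can be detected on many hyperplanes.

**Lemma 10.** *The sequence $w_N$ converges.*

*Proof.* For each stage with $\Delta_N>0$ put $I_N=[w_N,w_N+\Delta_N]$. Every number strictly between $\liminf w_N$ and $\limsup w_N$ belongs to infinitely many $I_N$. It suffices to show that the numbers with this property form a null set.

Call such a stage *minor* if $\Delta_N\le2A_N$ or $L_N\le N^{-\vartheta/4}$, and *major* otherwise. By (5), a minor stage has $\Delta_N\le2A_N+\epsilon_NN^{-\vartheta/4}$, which is summable by Assumption 2. By the Borel-Cantelli lemma, it remains to prove that, for large $j$,

$$\Big|\bigcup\{I_N\mid N\text{ major},\ 2^j\le N<2^{j+1}\}\Big|\le C2^{-j\vartheta/4}. \tag{6}$$

For a major stage, (5) gives $a\Sigma_N+\Delta_N/2\le\epsilon_NL_N$, and hence $A_N\le\epsilon_NL_N$. Using (5) before and after each vertex, we see that $I_N$ and all values of $f$ at vertices lie within $2\epsilon_NL_N$ of $w_N$.

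Put $K=2b\sqrt n/a$, and call a step *slow* if $R_k\le K\epsilon_N$. The other steps have total length at most

$$\frac{b\Sigma_N}{K\epsilon_N}\le\frac{L_N}{2\sqrt n}.$$

The projection of the polygon onto some coordinate axis $\iota(N)$ is an interval of length at least $L_N/\sqrt n$. The slow steps therefore project onto a set $\Theta_N$ with

$$|\Theta_N|\ge\frac{L_N}{2\sqrt n}\ge 2^{-j\vartheta/4}/C. \tag{7}$$

For a slow step let $\mathcal A=\{i\mid -c_i(x^k)\le R_k\}$. If $i\notin\mathcal A$, then $|\lambda_i^k|\le R_k$. Thus

$$\Big\|\nabla f(x^k)+\sum_{i\in\mathcal A}\lambda_i^k\nabla c_i(x^k)\Big\|\le C\epsilon_N .$$

Set $\epsilon=C_12^{-j/2}$, where $C_1$ is a sufficiently large constant. If some slow step of the stage has $\mathcal A\ne\emptyset$, then $I_N$ lies in the $\epsilon$-neighborhood of $f(X(\epsilon))$. By Lemma 9, all these stages together contribute at most $C\epsilon^\vartheta$ to (6).

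In the remaining stages every slow step has $\mathcal A=\emptyset$ and length at most $bK\epsilon_N$. At each point $x$ of such a step, $\|\nabla f(x)\|\le\epsilon$ and $I_N$ lies within $\epsilon$ of $f(x)$. Fix $\iota$, and consider the planar set

$$\bigcup\Theta_N\times I_N,$$

the union being over the remaining stages with $\iota(N)=\iota$. Its section over a number $z$ has measure at most $C\epsilon^\vartheta$, by Lemma 8 applied to $f$ on $D\cap\{x_\iota=z\}$. Its area is therefore at most $C\epsilon^\vartheta$. By (7) and Fubini's theorem, the area is also at least $2^{-j\vartheta/4}|\bigcup I_N|/C$. Comparing the two bounds and summing over $\iota$ gives (6). □

**Theorem 11.** *Let Assumptions 1 and 2 hold, and let $\{x^k\}$ be a descent sequence. Suppose that one of the following conditions holds.*

*(i) $f$ and $c$ are of class $C^s$ on $D$ for some $s>n-1$.*

*(ii) $\sum_kn_k^{-\delta}<\infty$ for some $\delta<2$.*

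*(iii) $MR_k\ge n_k^{-\delta}$ for all $k$, with some $M>0$ and $\delta<1$.*

*(iv) All $n_k$ are powers of two.*

*Then $f(x^k)$ converges and $t_kR_k^2\to0$. If the sequence is regular, all its accumulation points are KKT points.*

*Proof.* In case (i) with $n\ge3$, decrease $s$ slightly if it is an integer. If $n\le2$, take $s=3/2$, which is always possible. Then Lemma 10 applies. In the other cases Lemma 6 applies, since $\sum_Nm_N\epsilon_N^2=\sum_k\epsilon_{n_k}^2$ and $\sum_j\epsilon_{2^j}<\infty$. Lemma 5 completes the proof. □

For Monte Carlo sampling none of these conditions is needed. The argument is that of [14].

**Proposition 12.** *In place of Assumption 2, let $\Omega_N=\{\omega^1,\dots,\omega^N\}$, where the $\omega^i$ are independent and uniform. Let $\{x^k\}$ be a descent sequence whose first iterate $\hat x_N$ with $n_k>N$ is a measurable function of $\omega^1,\dots,\omega^N$. Then the conclusions of Theorem 11 hold almost surely.*

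*Proof.* Hoeffding's inequality on a grid of mesh $1/N$ gives $\epsilon_N+\max_D|f_N-f|=O(N^{-1/3})$ almost surely. Put $A_N=0$ for sizes that do not occur. By (4),

$$f_{N+1}(\hat x_{N+1})-f_N(\hat x_N)\le A_{N+1}+\frac{Q(\hat x_N,\omega^{N+1})-Q(\hat x_N)}{N+1}+\frac{f(\hat x_N)-f_N(\hat x_N)}{N+1}.$$

The middle terms are martingale differences of size $O(1/N)$, and the others are absolutely summable. So the series of right sides converges almost surely. The bounded sequence $f_N(\hat x_N)$ is then the sum of a convergent sequence and a nonincreasing one, and it converges. Hence $w_N=f(\hat x_{N-1})$ converges, and Lemma 5 applies. □

## 4. Failure of Convergence

**Definition 13.** The family $\{\Omega_N\}$ is *balanced* if, for every $N$, the numbers of points of $\Omega_N$ with $\omega_1<1/2$ and with $\omega_1\ge1/2$ differ by at most one.

Rank-one lattice rules whose first generator is coprime to $N$ are balanced under every shift modulo one. So are the initial segments of any sequence whose first coordinate is the binary van der Corput sequence, started at index zero. This includes the Halton and Sobol' sequences. Here the points with indices $2j$ and $2j+1$ lie in opposite halves, and this remains true after a shift modulo one or Owen's scrambling [17].

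We use only a function $h_0:\Omega\to R^\nu$ such that

$$\|h_0\|\equiv1,\qquad\int_\Omega h_0\,d\omega=0,\qquad S_N:=\sum_{\omega\in\Omega_N}h_0(\omega)\ \text{ has norm }\ \begin{cases}0,&N\text{ even},\\1,&N\text{ odd}.\end{cases} \tag{8}$$

For balanced families take $\nu=1$ and $h_0=\pm1$ on the two halves of $\Omega$.

Fix an integer $d\ge3$ and a noninteger $s\in(2,d)$, and write $x=(z,y)\in R^\nu\times R^d$. By (8), the sampling error will drive $z$ back and forth between the origin and the unit sphere. Each stroke will move $y$ along one edge of an infinite path, as in a ratchet [18]. The path climbs along a fractal arc of Whitney's type and returns by a steep descent. Loops accumulating on such a closed curve also appear in [13].

We first construct the path. Distances in $y$ are measured in the maximum norm. Put

$$\rho=2^{-d/s}<\tfrac12,\qquad\kappa=\tfrac12-\rho,\qquad\sigma_j=\rho^j/2 .$$

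The interval of level $0$ is $[0,1]$. Each interval of level $j$ contains, at its two ends, two intervals of level $j+1$ and length $\rho^{j+1}$. Let $Y_j$ be the set of midpoints of the intervals of level $j$. For $j\le j'$, each point of $Y_j$ or $Y_{j'}$ is within $\rho^j$ of the other set, and

$$|w-w'|\ge\kappa\rho^j\qquad(w\in Y_j,\ w'\in Y_{j'},\ w\ne w'). \tag{9}$$

A *cell* of level $j$ is a product of $d$ intervals of level $j$. Cells correspond to dyadic cubes in the natural way. Number the cells of level $j$ from $0$ to $2^{jd}-1$ in the order of the $d$-dimensional Hilbert curve [19]. We use three standard properties of this order:

- Consecutive cells have centers that are neighbors in the grid $Y_j^d$.
- Cell $q$ contains the cells $2^dq,\dots,2^dq+2^d-1$ of the next level.
- The first cell contains the origin, and the last contains $(1,0,\dots,0)$.

Give the center of cell $q$ of level $j$ the *height* $q2^{-jd}$.

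*Tour* $j$ begins with the *inner edges*, which join the centers of level $j$ in order, from $(\sigma_j,\dots,\sigma_j)$ to $(1-\sigma_j,\sigma_j,\dots,\sigma_j)$. It continues with the following *return edges*:

1. An *exit edge* changes $y_2$ to $-1$.
2. Then $d-2$ *shift edges* change $y_3,\dots,y_d$, in turn, to $\sigma_{j+1}$.
3. A *falling edge* changes $y_1$ to $\sigma_{j+1}$.
4. An *entry edge* changes $y_2$ to $\sigma_{j+1}$.

The height remains $1-2^{-jd}$ until the falling edge and is $0$ after it. Concatenate tours $1,2,\dots$. Denote the vertices by $p_0,p_1,\dots$, their heights by $v_i$, the edges by $e_i=[p_{i-1},p_i]$, and their lengths by $\ell_i$. The *grid edges of level $j$* are the inner and exit edges of tour $j$ and the entry edge preceding that tour.

**Lemma 14.** *There are $\kappa_0,C_0>0$ such that, with $r_i=\kappa_0i^{-1/s}$, the following hold.*

*(a) $20r_i\le\ell_i\le2$, consecutive edges share only a vertex, and $\operatorname{dist}(e_i,e_{i'})\ge20r_i$ for $i'\ge i+2$.*

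*(b) $0\le v_i-v_{i-1}\le C_0/i$, unless $e_i$ is a falling edge.*

*(c) For grid edges with $i\le i'$, $|v_i-v_{i'}|\le C_0\big(1/i+\operatorname{dist}(e_i,e_{i'})^s\big)$.*

*Proof.* Tour $j$ has $2^{jd}+d$ edges, so $1/i$ is comparable to $2^{-jd}=\rho^{js}$ on it. This gives (b) and the bounds on $\ell_i$. Consecutive edges do not overlap, by construction.

The grid edges of level $j$ form a simple path of neighbors in the grid $Y_j\times(Y_j\cup\{-1\})\times Y_j^{d-2}$. By (9), nonconsecutive ones are at least $\kappa\rho^j$ apart. All their constant coordinates belong to $Y_j$. Since $d\ge3$, for any two grid edges there is a coordinate that is constant on both. So (9) also separates grid edges of levels $j<j'$ by $\kappa\rho^j$. Shift and falling edges are at distance at least $1$ from all inner edges.

It remains to compare two return edges. Those of tour $j$ project, in the $(y_1,y_3)$ plane, onto

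$$\big(\{1-\sigma_j\}\times[\sigma_{j+1},\sigma_j]\big)\cup\big([\sigma_{j+1},1-\sigma_j]\times\{\sigma_{j+1}\}\big).$$

These sets are pairwise disjoint, and nonconsecutive return edges of one tour are also disjoint. Two disjoint axis-parallel edges have disjoint projections on some axis. The vertex coordinates of a return edge of tour $j$ lie in $\{-1,\sigma_j,\sigma_{j+1},1-\sigma_j\}$. Each of these numbers is at least $\rho^{j+1}/4$ away from every other element of $\{-1\}\cup\{\sigma_l,1-\sigma_l\mid l\ge1\}$. This proves (a).

For (c), first take distinct centers $p,p'$ of levels $j\le j'$. Let $l\le j$ be the largest level at which they share a cell. Their heights differ by at most $2^{-ld}=\rho^{ls}$. Their distance is at least $\kappa\rho^l$, by (9) if $l=j$ and by the gap between subcells if $l<j$. So their heights differ by at most $C\|p-p'\|_\infty^s$.

Now take grid edges of levels $j\le j'$ at distance $\varrho$. It suffices to find endpoints that are centers and are at most $\max\{\varrho,\rho^j\}$ apart, and this can be done in each coordinate separately. There the projection of each edge is an interval, possibly a point. Its right endpoint belongs to the set $Y_j$ or $Y_{j'}$ of that edge, and its interior misses that set. Let $w$ be the smaller right endpoint, $I$ the other interval, and $Y$ the set of $I$. If $w\notin I$, the left endpoint of $I$ is positive, belongs to $Y$, and is within $\varrho$ of $w$. If $w\in I$, a nearest point of $Y$ to $w$ is an endpoint of $I$ and is within $\rho^j$ of $w$. □

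Next we define the objective near the path. Let $\mathcal T_i$ be the closed $r_i$-neighborhood of $e_i$ and $\mathcal T_i^+$ its open $3r_i$-neighborhood. Choose sets $J_i\subset J_i^+\subset R^\nu$ and smooth functions $\chi_i:R^\nu\to[0,1]$, depending only on the parity of $i$, as follows.

| | $J_i$ | $J_i^+$ | $\chi_i=1$ on | $\chi_i=0$ on |
|---|---|---|---|---|
| $i$ even | $\lVert z\rVert\le0.6$ | $\lVert z\rVert<0.7$ | $\lVert z\rVert\le0.1$ | $\lVert z\rVert\ge0.3$ |
| $i$ odd | $0.4\le\lVert z\rVert\le1.1$ | $0.3<\lVert z\rVert<1.2$ | $\lVert z\rVert\ge0.9$ | $\lVert z\rVert\le0.7$ |

Put $E_i=J_i\times\mathcal T_i$ and $E_i^+=J_i^+\times\mathcal T_i^+$. Let $\psi$ be a smooth function with $\psi=0$ on $(-\infty,1/3]$, $\psi=1$ on $[2/3,\infty)$, and $\psi'>0$ in between. Set

$$\psi_i(y)=\begin{cases}1-\psi(y_1),&e_i\text{ falling},\\ \psi\big((y-p_{i-1})^T(p_i-p_{i-1})/\ell_i^2\big),&\text{otherwise}.\end{cases}$$

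From now on $i\ge i_0$, where $i_0$ is sufficiently large and is chosen last. In particular $r_i<0.1$. The function $\psi_i$ depends only on the coordinate that varies along $e_i$. It equals $0$ within $\ell_i/4$ of $p_{i-1}$ and $1$ within $\ell_i/4$ of $p_i$.

Choose $\theta\in(0,1)$, $\eta>0$, and $\tau$ so that

$$\theta d\max\|\nabla\chi_i\|\le\frac1{100},\qquad \eta(C_0+1)\max\{\|\psi'\|_\infty,\|\psi''\|_\infty\}\le\frac1{20},\qquad\tau=\frac{40}\theta\max\Big\{1,\frac1M\Big\}. \tag{10}$$

Define

$$\mu_i=\frac\tau i,\qquad V_i(z)=\eta v_i+\frac{\mu_i}2\|z\|^2,\qquad U_i(y)=\frac1{\ell_i}\sum_{\iota=1}^d\sqrt{r_i^2+(y_\iota-p_{i,\iota})^2},$$

and, on $E_i^+$,

$$F_i(z,y)=(1-\psi_i(y))V_{i-1}(z)+\psi_i(y)V_i(z)+\theta\mu_i\chi_i(z)U_i(y). \tag{11}$$

Note that $U_i\le1+4dr_i/\ell_i\le d$ on $\mathcal T_i^+$. We join these pieces by Whitney's extension theorem.

**Proposition 15** (see [20, Chapter VI]). *Let $s$ be a positive noninteger, and let $\varphi$ be smooth on an open set containing $E\subset R^n$. Suppose that its derivatives of order at most $\lfloor s\rfloor$ are bounded on $E$. Let $\pi_x$ be its Taylor polynomial of degree $\lfloor s\rfloor$ at $x$, and suppose that*

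$$\|\nabla^q(\varphi-\pi_x)(x')\|\le C\|x-x'\|^{s-q}\qquad(x,x'\in E,\ 0\le q\le\lfloor s\rfloor). \tag{12}$$

*Then some function in $C^s(R^n)$ has the same derivatives of order $0,\dots,\lfloor s\rfloor$ as $\varphi$ on $E$.*

The theorem is usually stated for closed sets. By (12), the data extend to the closure of $E$.

**Lemma 16.** *There is $F\in C^s(R^{\nu+d})$, equal to $\|x\|^2/2$ outside a ball, whose value and gradient agree with those of $F_i$ on $E_i$ for all $i\ge i_0$. Moreover, $\|\nabla^2F_i\|\le1$ on $E_i^+$.*

*Proof.* By Lemma 14(a), only consecutive sets $E_i^+$ meet. On $E_i^+\cap E_{i+1}^+$ we have $\chi_i=\chi_{i+1}=0$ and $\|y-p_i\|_\infty<3r_i\le\min\{\ell_i,\ell_{i+1}\}/4$. Hence $F_i=F_{i+1}=V_i$ there. The $F_i$ thus define one smooth function $\varphi$ on $\bigcup E_i^+$.

Each differentiation of $\psi_i$, $\chi_i$, or $U_i$ costs at most a factor $C/r_i$, and $1/i\le Cr_i^s$. For $0\le q\le\lfloor s\rfloor+1$ we therefore have, on $E_i^+$,

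$$\|\nabla^q(F_i-\eta v_i)\|\le Cr_i^{s-q}\qquad\text{if }e_i\text{ is not falling}, \tag{13}$$

$$\|\nabla^q(F_i-\eta\psi(y_1))\|\le Cr_i^{s-q}\qquad\text{if }e_i\text{ is a return edge}. \tag{14}$$

For (14), note that $(1-\psi_i)v_{i-1}+\psi_iv_i=(1-2^{-jd})\psi(y_1)$ near every return edge of tour $j$. Since $s>2$, these bounds and (10) give $\|\nabla^2F_i\|\le1$.

We verify (12) on $E=\bigcup E_i$, for both orders of the two points. Let $x\in E_i$ and $x'\in E_{i'}$ with $i\le i'$, and put $\varrho=\|x-x'\|$.

If $\varrho\le r_i$, the segment $[x,x']$ lies in $E_i^+$. There the derivatives of order $\lfloor s\rfloor+1$ are at most $Cr_i^{s-\lfloor s\rfloor-1}$, and Taylor's formula gives (12). If $\varrho\ge1/4$, then (12) follows from the boundedness of the derivatives of order at most $\lfloor s\rfloor$.

Let $r_i<\varrho<1/4$. Either both points have $y_2\le-1/2$, or both have $y_2\ge-3/4$. In the first case both edges are return edges, and we put $\varphi_0=\eta\psi(y_1)$. In the second case both are grid edges, and we put $\varphi_0=\eta v_i$. By (13), (14), and Lemma 14(c), $\|\nabla^q(\varphi-\varphi_0)\|\le C\varrho^{s-q}$ at both points for $q\le\lfloor s\rfloor$. So (12) holds for $\varphi-\varphi_0$ at this pair. It also holds for $\varphi_0$, and hence for $\varphi$.

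Apply Proposition 15, and modify the extension far from $E$ by a smooth cutoff. □

We can now specify the stochastic program. Choose $\Lambda_0\ge\tau+\sup_x\|x-\nabla F(x)\|$ such that the ball $\|x\|\le\Lambda_0$ contains $E$, and take any $\Lambda>\Lambda_0$. Let $G$ be the identity, and put

$$P(x)=F(x)-\tfrac12(\tau^2+\|z\|^2),\qquad c(x)=\|x\|^2-\Lambda^2,\qquad Tx=z,\qquad h=\tau h_0,$$

$$D=[-\Lambda-1,\Lambda+1]^{\nu+d},\qquad\mathcal Z=[-\Lambda-1-\tau,\Lambda+1+\tau]^\nu .$$

On $D$ we have $Q(x,\omega)=\frac12\|\tau h_0(\omega)-z\|^2$, and so

$$f=F,\qquad f_N(x)=F(x)-\mu_NS_N^Tz. \tag{15}$$

Assumption 1 holds, and (8) gives $\epsilon_N\le\tau/N$. For any sample points whatever, $\|x-g_N(x)\|\le\Lambda_0$ on $D$. Hence all iterates and trial points of Algorithm 3 stay in the ball $\|x\|\le\Lambda_0$ if they start there.

Put

$$\mathcal C_i=\{y\mid\|y-p_i\|_\infty\le r_i/2\},\qquad B_i=\{z\mid\|z-S_i\|\le1/20\}\times\mathcal C_i\subset E_i .$$

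**Lemma 17.** *Let $i>i_0$, and consider the iteration $x^+=x-g_i(x)$.*

*(a) The set $B_i$ is invariant.*

*(b) An orbit starting in $B_{i-1}$ stays in $E_{i-1}\cup E_i$ and reaches $B_i$ within $i$ steps. Until then, $M\|g_i(x)\|\ge1/i$.*

*(c) Every step of an orbit starting in $B_{i-1}\cup B_i$ satisfies $f_i(x^+)\le f_i(x)-\frac12\|g_i(x)\|^2$.*

*Proof.* We may assume that $\mu_i\le1/20$. On $E_{i-1}\cup E_i$, (10) and (11) give

$$\|\nabla_zF-\mu_iz\|\le1.1(\mu_{i-2}-\mu_i)+\mu_{i-1}/100\le\mu_i/40 .$$

By (15), on this set

$$\|z^+-S_i-(1-\mu_i)(z-S_i)\|\le\mu_i/40. \tag{16}$$

For fixed $z\in J_i$, the update of $y\in\mathcal T_i$ acts on each coordinate separately. Each coordinate map is nondecreasing, since $\|\nabla^2F_i\|\le1$, and it fixes $p_{i,\iota}$. Wherever $\partial\psi_i/\partial y_\iota=0$, it does not move $y_\iota$ away from $p_{i,\iota}$. This applies at the endpoints of the sides of the boxes $\mathcal T_i$ and $\mathcal C_i$. Therefore

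$$\text{for }z\in J_i,\text{ the update of }y\text{ maps }\mathcal T_i\text{ into }\mathcal T_i\text{ and }\mathcal C_i\text{ into }\mathcal C_i. \tag{17}$$

The update of $y$ does not depend on the sample size, so (17) also holds with $i-1$ in place of $i$. Assertion (a) follows from (16) and (17).

For (b), denote the orbit by $(z^l,y^l)$, $l\ge0$, and put $q_l=(1-\mu_i)^l$. As long as the preceding points lie in $E_{i-1}\cup E_i$, (16) gives

$$\|z^l-q_lS_{i-1}-(1-q_l)S_i\|\le\tfrac1{20},\qquad\|z^l-S_i\|\le1.05\,q_l+\tfrac1{40}. \tag{18}$$

One of $S_{i-1},S_i$ is zero and the other is a unit vector. So $z^l\in J_{i-1}$ when $q_l\ge0.45$, and $z^l\in J_i$ when $q_l\le0.55$. Let $l_1$ be the first index with $q_l\le0.55$, so that $q_{l_1}>0.45$. By induction and (17), the orbit lies in $J_{i-1}\times\mathcal C_{i-1}$ for $l\le l_1$. Since $\mathcal C_{i-1}\subset\mathcal T_i$, the same induction places it in $E_i$ for all $l\ge l_1$. Thus (18) holds for every $l$, and $\|z^l-S_i\|\le1/20$ for $l\ge4/\mu_i$.

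Consider a point of the orbit with $\|z-S_i\|\le1/20$. It lies in $E_i$, and $\chi_i(z)=1$. If $|y_\iota-p_{i,\iota}|>r_i/2$, the last term of (11) moves $y_\iota$ toward $p_{i,\iota}$ by at least $\theta\mu_i/(\sqrt5\,\ell_i)$. For every edge, including falling edges, $V_i-V_{i-1}\le\eta C_0/i$. Hence the other terms oppose this motion by at most

$$\frac{\eta C_0\|\psi'\|_\infty}{i\ell_i}\le\frac{\theta\mu_i}{10\ell_i}.$$

By monotonicity, $y_\iota$ does not pass $p_{i,\iota}$. So $|y_\iota-p_{i,\iota}|$, which is at most $2\ell_i$, decreases by at least $\theta\mu_i/(3\ell_i)$ in each step until it is at most $r_i/2$. It then remains at most $r_i/2$. Since $\ell_i\le2$, the number of steps needed to reach $B_i$ is at most

$$\Big\lceil\frac4{\mu_i}\Big\rceil+\Big\lceil\frac{24}{\theta\mu_i}\Big\rceil\le\frac{30}{\theta\mu_i}\le i .$$

At a point of the orbit outside $B_i$, either $\|z-S_i\|>1/20$ and (16) gives $\|g_i\|\ge\mu_i/40$, or the preceding estimate gives $\|g_i\|\ge\theta\mu_i/6$. By (10), $M\|g_i\|\ge1/i$ in both cases.

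For (c), the two endpoints of each step lie in a common set $E_{i'}$ with $i'\in\{i-1,i\}$, and $\|z^+-z\|<0.1$. So the step lies in $E_{i'}^+$. Taylor's formula for $F_{i'}-\mu_iS_i^Tz$, together with Lemma 16, gives the inequality. □

**Theorem 18.** *Let $2\le s<n-1$ and $M>0$. There are an instance of (1) with $P\in C^s$, one ball constraint, and a scalar second stage, an integer $n_0$, and a nonempty open set $B\subset\mathcal F$ with the following properties. Assumption 1 holds, $f\in C^s(D)$, and $\epsilon_N=O(1/N)$ for every balanced family. Run Algorithm 3 from $n_0$ and any $x^1\in B$, with any $\gamma\in(0,1/2]$ and $\delta\in[1,\infty]$.*

*(i) For every balanced family, the iterates stay in $\mathcal F$ and all step sizes equal one. The values $f(x^k)$ do not converge, and some accumulation point is not a KKT point.*

*(ii) With cumulative Monte Carlo sampling, almost surely $f(x^k)$ converges and all accumulation points are KKT points.*

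*Proof.* Take $\nu=1$ and $d=n-1$, and increase $s$ slightly if it is an integer. Use the instance constructed above. Let $n_0>i_0$ be even, and let $B$ be the interior of $B_{n_0}$. Since $S_{n_0}=0$, none of these choices depends on the balanced family.

(i) We show by induction that unit steps are accepted, and that the current iterate lies in $B_i$ whenever the sample size passes from $i$ to $i+1$. Acceptance follows from Lemma 17(c). For $i=n_0$ the second claim follows from Lemma 17(a).

Let $i>n_0$, so that stage $i$ starts in $B_{i-1}$. If (S.2) raises the size, then $M\|g_i(x^k)\|<1/i$, and $x^k\in B_i$ by Lemma 17(b). If (S.1) raises it, the increase is exactly one, and all iterations $k$ with $(i-1)^{1/\gamma}<k\le i^{1/\gamma}$ have used size $i$. There are at least $2(i-1)-1\ge i$ of them, so the iterate is again in $B_i$. Since $B_{i-1}\cap B_i=\emptyset$, the loop in (S.2) always ends.

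The iterates thus visit every $B_i$ with $i\ge n_0$. On $B_i$ we have $f=\eta v_i+o(1)$, so both $0$ and $\eta$ are accumulation points of $f(x^k)$.

Let $e_i$ be a falling edge. During stage $i$, the coordinate $y_1$ passes from above $2/3$ to below $1/3$. By (10) and (14), it changes by at most $1/10$ per step. Some iterate in $E_i$ therefore has $y_1\in[0.45,0.55]$, and there

$$\frac{\partial f}{\partial y_1}=\eta\psi'(y_1)+o(1).$$

There are infinitely many falling edges, so some accumulation point has $\nabla f\ne0$. The constraint is inactive at that point, and hence it is not a KKT point.

(ii) Formula (15) remains valid, and the iterates stay in $\mathcal F$. Almost surely, an endless loop in (S.2) would force $\nabla f(x^k)=0$ and $\|S_N\|<1/40$ for all large $N$. This is impossible, because $\|S_{N+1}-S_N\|=1$. The iterate at which $\omega^{N+1}$ is first requested depends only on $\omega^1,\dots,\omega^N$. Proposition 12 now applies. □

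*Note.* At the cost of one more variable, $h$ can be made analytic. For initial segments of the unscrambled Halton and Sobol' sequences, shifted modulo one or not, (8) holds with $h_0=(\cos2\pi\omega_1,\sin2\pi\omega_1)$. Taking $\nu=2$ gives Theorem 18 for these families, with a two-dimensional second stage, whenever $2\le s<n-2$.

Theorems 11 and 18 together give the following characterization.

**Corollary 19.** *Let $2\le s\ne n-1$, and fix $\gamma$, $\delta$, and $M$. The following are equivalent.*

*(i) Whenever Assumptions 1 and 2 hold and $f,c\in C^s(D)$, every infinite run of Algorithm 3 in $\mathcal F$ has only KKT accumulation points.*

*(ii) $\gamma>1/2$, or $\delta<1$, or $s>n-1$.*

**Corollary 20.** *For $n\ge4$, Theorem 20 of [1] becomes false if the parameter $\delta_2$ of the SSLE method is given any value greater than $2$.*

*Proof.* Use the instance of Theorem 18 with $\Lambda^2\ge\Lambda_0^2+\varepsilon_0M$, where $\varepsilon_0$ is the initial working set tolerance of [1]. The working set of [1] contains only constraints with $c_i(x^k)>-\varepsilon_0M$, so it is always empty. All trial points are strictly feasible. In the notation of [1], let $H_k$ be the identity and choose $n_1=n_0$, $N_k=\lceil\sqrt{k+1}\,\rceil$, $\alpha_0=1$, and $\alpha_k=2k^{-\delta_2/2}$ for $k\ge1$. Then $\sum\alpha_k<\infty$ and $N_k^{-\delta_2}<\alpha_{k+1}$, as required there. The iterates are those of Algorithm 3 with $\gamma=1/2$ and $\delta=\delta_2$, and Theorem 18(i) applies. □

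## 5. Conclusion

For regular descent sequences with quasi-Monte-Carlo accuracy, the condition $\sum n_k^{-\delta}<\infty$ ensures KKT accumulation points when $\delta<2$. For $C^2$ data in four or more variables it does not when $\delta>2$. No growth condition is needed once the smoothness exceeds $n-1$, and this exponent cannot be lowered for $n\ge4$. The failure comes from the regular alternation of the sampling error, which shifting and scrambling preserve. Restricting the sample sizes to powers of two removes it.

Two questions remain open. One is the borderline $s=n-1$, which includes $C^2$ data in three variables. The other is whether the failure, shown here for the identity metric, also occurs with BFGS matrices.
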